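# The Distance to Deep Information Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory assigns to a random neural network a depth scale $\xi_c$ beyond which it forgets its input. Schoenholz et al. proposed that the same scale limits training. Their theory does not imply this, because trained weights are chosen with knowledge of the random ones. We prove a form of the proposal that holds for every training algorithm. For very deep, wide $\tanh$ networks near criticality, the distance per layer from initialization to the nearest network that fits data is of order $\xi_c^{-2}$. Every network within distance $c\,\xi_c^{-2}$ forgets its input exponentially fast in depth. Within distance $C\xi_c^{-2}$, any finite data set can be fitted at all large depths by changing only the biases and a bounded linear readout. The law covers the ordered phase, the chaotic phase with noisy inputs, and dropout. The distance vanishes exactly at the edge of chaos.

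## 1 Introduction

Poole et al. (2016) found that wide random networks have an ordered and a chaotic phase. Schoenholz et al. (2017) showed that correlations between inputs relax over a depth $\xi_c$, which is infinite only on the phase boundary and only without dropout. They hypothesized that a network much deeper than $\xi_c$ cannot be trained, and gave experimental support. They also asked whether perturbing the weights could restore the flow of information.

The random network itself is now well understood. Its infinite width limit is rigorous (Yang, 2020), finite width corrections are known (Hanin, 2022), and the critical exponents with and without dropout have been computed (Tamai et al., 2023; Fernandez Sarmiento, 2026). Xiao et al. (2020) related the phases to training through the tangent kernel, which describes infinitesimal changes of the weights. Allen-Zhu et al. (2019) controlled all networks in a ball around a critical ReLU initialization, but the radius of their ball shrinks with depth and width.

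These results leave the hypothesis open for updates of fixed size. An optimizer sees all the random weights and can coordinate small changes across many layers. Such changes might carry a signal through a network that initially transmits none.

In this paper we determine how large the changes must be. Near criticality the smallest sufficient update per layer is

$$r_c\;\asymp\;\xi_c^{-2}\;\asymp\;(\chi_1-1)^2+(1-\rho),\tag{1}$$

where $\chi_1=1$ is the phase boundary and $\rho$ is the probability of keeping a unit.

The exponent is not the obvious one. A signal loses a fraction of order $1/\xi_c$ at each layer, so simple amplification would cost $1/\xi_c$. A perturbation that looks ahead to later layers is cheaper by another factor of $\xi_c$, and nothing is cheaper still. To our knowledge neither bound in (1) was known, nor was it known that $r_c>0$ throughout the non-critical region.

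## 2 Background

For vectors in $\mathbb R^N$ write $\langle u,u'\rangle=u\cdot u'/N$ and $\|u\|^2=\langle u,u\rangle$, and let $\operatorname{av}$ denote the average over coordinates. Vectors of other dimensions are normalized in the same way. Let $\phi=\tanh$, and let $Z$ be a standard Gaussian.

The hyperparameters $(\sigma_w,\sigma_b,\rho)$ lie in a fixed compact box in $(0,\infty)^2\times(0,1]$ that includes $\rho=1$. Constants $c,C>0$ depend only on this box unless stated otherwise. We abbreviate $\sigma=\sigma_w$.

A unit with pre-activation $N(\mu,v)$, followed by dropout, has output mean and variance

$$\psi(\mu,v)=\mathbb E\,\phi(\mu+\sqrt vZ),\qquad \kappa(\mu,v)=\rho^{-1}\mathbb E\,\phi(\mu+\sqrt vZ)^2-\psi(\mu,v)^2 .$$

Both are smooth on $\mathbb R\times[0,\infty)$ with bounded derivatives. Subscripts on them denote partial derivatives.

Mean field theory follows two signals of variance $q$ and covariance $q-v$. One layer sends $(q,v)$ to $(V(q),U(q,v))$, where

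$$V(q)=\sigma_b^2+\frac{\sigma^2}{\rho}\mathbb E\,\phi(\sqrt qZ)^2,\qquad U(q,v)=\sigma^2\,\mathbb E\,\kappa(\sqrt{q-v}\,Z,v).$$

The slope of the second map is

$$\chi(q,v)=\partial_vU=\sigma^2\,\mathbb E\,\psi_\mu(\sqrt{q-v}\,Z,v)^2 .$$

Let $q^*$ be the fixed point of $V$, let $v^*$ be the largest fixed point of $U(q^*,\cdot)$, and put $p^*=q^*-v^*$. The quantities of Schoenholz et al. are $c^*=p^*/q^*$, $\chi_1=\chi(q^*,0)$, and

$$e^{-1/\xi_c}=\chi(q^*,v^*)=:1-\epsilon .$$

The network is

$$z^0=W^0x+b^0+\sqrt{v^*}\,\zeta,\qquad y^l=\rho^{-1}M^l\odot\phi(z^l),\qquad z^{l+1}=W^{l+1}y^l+b^{l+1}.$$

Hidden layers have width $N$, and the input dimension is fixed and at least two. Weights are independent $N(0,\sigma^2/\text{fan-in})$ and biases are independent $N(0,\sigma_b^2)$. The Bernoulli$(\rho)$ masks $M^l$ and the standard Gaussian vector $\zeta$ are redrawn at every evaluation. We write $\bar y^l(x)$ for the average of $y^l$ over them.

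Inputs are presented at the mean field fixed point, so they lie on the sphere

$$\mathcal X=\{x:\sigma^2\|x\|^2+\sigma_b^2=p^*\}.$$

Without dropout, $v^*=0$ in the ordered phase and at criticality, and the network is deterministic. In the chaotic phase $0<v^*\le C/\xi_c$. Some noise is essential there, since a noiseless chaotic network keeps distinct inputs apart and can memorize them.

Let $\mathcal B_r$ be the set of networks with parameters $\tilde W^l=W^l+\Delta W^l$ and $\tilde b^l=b^l+\Delta b^l$ such that

$$\|\Delta W^lu\|\le r\|u\|\ \text{ for all }u,\qquad \|\Delta b^l\|\le r$$

in every layer. This is the scale on which features are learned (Yang et al., 2023).

When $v^*>0$, and only then, we also require $\|\Delta W^l\|_F\le\eta_N\sqrt N$ for $l\ge1$, where $\eta_N\to0$ is any fixed sequence. Since $\|W^l\|_F\asymp\sqrt N$, this says that a typical weight moves by a vanishing fraction of its initial size. Updates of rank $o(N)$ satisfy such a condition.

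## 3 Perturbations and Depth Scales

We first show that forgetting persists on a ball whose radius depends on neither width nor depth.

**Theorem 1.** *Suppose $\xi_c<\infty$ and let $r=c\,\xi_c^{-2}$. For each $L$, with probability tending to one as $N\to\infty$, every network in $\mathcal B_r$ satisfies*

$$\sup_{x,x'\in\mathcal X}\|\bar y^L(x)-\bar y^L(x')\|\le C\sqrt{\xi_c}\;e^{-cL/\xi_c}.\tag{2}$$

*In the ordered phase without dropout, this holds simultaneously for all $L\le\exp(cN/\xi_c^4)$.*

A trained activation vector may depend on later weights, so the mean field recursion does not apply to it. However, the *set* of activations reachable within $\mathcal B_r$ at layer $l$ is independent of later weights. We propagate this set and measure it by its Gaussian width, which is its expected largest overlap with a fresh Gaussian vector.

The exponent can be anticipated as follows. Each layer adds about $r$ to the width, and the width relaxes over $\xi_c$ layers, so it settles near $r\xi_c$. Choosing from a set of this width can distort the next layer's empirical distribution by about $r\xi_c$. Contraction survives if the distortion is below $1/\xi_c$.

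To turn this into a proof, we must follow activations and their input derivatives together, losing only a small fraction of $1/\xi_c$ per layer. Appendix 7.2 gives a comparison inequality with the required exact constant. Appendix 7.3 carries out the induction.

### 3.1 Dropout

Dropout and input noise are handled by the deterministic *mean network*

$$m^l=\psi(\mu^l,v^l),\qquad \mu^{l+1}=\tilde W^{l+1}m^l+\tilde b^{l+1},\qquad v^{l+1}=\sigma^2\operatorname{av}\kappa(\mu^l,v^l),\tag{3}$$

started from $\mu^0=\tilde W^0x+\tilde b^0$ and $v^0=v^*$. If $v^*=0$, this is the network itself. Otherwise $m^L$ approximates $\bar y^L$ uniformly over $\mathcal B_r$ (Appendix 7.4).

The mean network has squared gain $\chi(q^*,v^*)=e^{-1/\xi_c}$, even in the chaotic phase. One contraction argument therefore covers all three non-critical regimes.

## 4 Backpropagated Perturbations

The radius in Theorem 1 is optimal up to a constant.

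**Theorem 2.** *Suppose $r>0$ and $C\xi_c^{-2}\le r\le1/C$. For any distinct $x_1,\dots,x_n\in\mathcal X$ there is an $L_0$ with the following property. For every $L\ge L_0$ and all targets $T_1,\dots,T_n\in[-1,1]$, there are bias perturbations and a readout $w$, independent of the masks and input noise, such that*

$$\langle w,y^L(x_i)\rangle\to T_i\qquad(1\le i\le n)$$

*in probability as $N\to\infty$. With probability tending to one, the perturbed network lies in $\mathcal B_r$ and $\|w\|\le Cr^{-5/4}$.*

The bound on $w$ is independent of the depth and the data. At the edge of chaos, every sufficiently small $r>0$ is allowed. Williams et al. (2024) proved universality for random networks with learned biases. The issue here is how little the biases need to move.

The construction uses a pilot forward pass and a backward pass. Let $K$ be a large constant and let $s\ge\epsilon$ be small and positive. Let $\bar q$ be the variance fixed point without dropout. For $h\sim N(0,\bar q)$ put

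$$\bar\chi=\sigma^2\mathbb E\phi'(h)^2,\qquad \nu=\mathbb E\phi''(h)^2,\qquad \varphi=\sigma\phi'/\sqrt{\bar\chi},$$

and set $\gamma_1=\sqrt{1-K^2\nu s}$ and $\gamma_2=\sqrt{1-s}$. Products of vectors below are coordinatewise.

From a layer $l_1$ onward, propagate a pilot signal $h$ and a tangent $k$:

$$h^{l+1}=W^{l+1}\phi(h^l)+b^{l+1},\qquad k^{l+1}=\sigma^{-1}W^{l+1}\big(\varphi(h^l)k^l\big).\tag{4}$$

Then go backward from independent standard Gaussian vectors $g_1^L,g_2^L$:

$$\begin{aligned}a_1^l&=\gamma_1\varphi(h^l)g_1^l+K\sqrt s\,\phi''(h^l)k^lg_2^l, & g_1^{l-1}&=\sigma^{-1}(W^l)^{\!\top}a_1^l,\\ a_2^l&=\gamma_2\varphi(h^l)g_2^l+\sqrt s\,k^l, & g_2^{l-1}&=\sigma^{-1}(W^l)^{\!\top}a_2^l-\sqrt s\,\varphi(h^{l-1})k^{l-1}.\end{aligned}\tag{5}$$

The perturbation is

$$\Delta b^l=r_1a_1^l\quad(l_1\le l\le L),\qquad r_1=(1-\gamma_1)s\le K^2\nu s^2.\tag{6}$$

Because $a_1$ is backpropagated, these changes of size $s^2$ add coherently to a displacement of size $s$. Through $\phi''$, the displacement transfers signal from the direction $k$ to the direction $a_2$. The last term of $a_2$ returns it to $k$. This loop amplifies the signal at a rate of order $\sqrt K\,s$, which exceeds the losses when $K$ is large. The proof is in Appendices 7.5 and 7.6.

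## 5 Consequences for Training

Let $r_c$ be the infimum of the radii $r$ for which every finite data set can be fitted as in Theorem 2, using any network in $\mathcal B_r$ and a readout bounded independently of depth and data.

**Corollary 3.** *The radius $r_c$ is zero if and only if $\chi_1=1$ and $\rho=1$. Whenever $\xi_c\ge C$, it satisfies (1).*

This follows from the two theorems and Appendix 7.1. In particular, for weak dropout, the distance at the best weight variance is proportional to the drop probability.

Theorem 1 also bounds the loss. Take any distribution on $\mathcal X$ with balanced binary labels. The logistic loss is convex and 1-Lipschitz, and no constant predictor does better than $\log2$. On the event (2), every network in $\mathcal B_r$ with readout $w$ therefore has

$$\text{loss}\;\ge\;\log2-C\|w\|\sqrt{\xi_c}\,e^{-cL/\xi_c}.$$

An algorithm that stays in the ball can beat chance by $\theta$ only at depths $L\le C\xi_c\log(C\|w\|\xi_c/\theta)$. This holds whatever its data and running time. In the ordered phase it covers readouts of polynomial size, including the standard parametrization, and gives a depth limit of order $\xi_c\log N$.

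## 6 Discussion

The depth scale is computed from one random network, yet it controls an entire neighborhood of that network and sets its size. With updates of size $r$, arbitrarily deep networks can fit data in a window $|\chi_1-1|\lesssim\sqrt r$, $1-\rho\lesssim r$, and cannot outside a constant multiple of it. The hypothesis of Schoenholz et al., including its prediction for dropout, is recovered as $r\to0$.

The results have limits. Theorem 2 constructs a good network but does not show that gradient descent finds it. With noise, Theorem 1 takes the width to infinity at fixed depth and uses the Frobenius condition, and we do not know whether that condition can be removed. We treat $\tanh$ with $\sigma_b>0$ and normalized inputs. Finally, our constants do not identify the factor in the empirical rule $L\lesssim6\xi_c$.

## 7 Appendix

### 7.1 The mean field fixed point

**Result:** We have $0\le V'(q^*)\le1-c$ and

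$$\epsilon\asymp\xi_c^{-1},\qquad v^*\le C\epsilon,\qquad \epsilon^2\asymp(\chi_1-1)^2+1-\rho.$$

Moreover, $|\kappa_\mu|$, $|\kappa_{\mu\mu}|$ and $|\partial_qU|$ are at most $C(v+1-\rho)$. The scaling of $\epsilon$ is due to Fernandez Sarmiento (2026). We check it with uniform constants.

**Derivation:** The function $\phi(\sqrt qz)^2/q$ decreases in $q$. Hence $q^*$ is unique and $V'(q^*)\le1-\sigma_b^2/q^*$.

We have $p^*=\sigma_b^2+\sigma^2\mathbb E\psi^2>\sigma_b^2$. By compactness, on $0\le v\le v^*$ we have $\chi\ge c$ and $-\partial_v^2U=\sigma^2\mathbb E\psi_{\mu\mu}^2\asymp1$. The first fact gives $\epsilon\asymp\xi_c^{-1}$.

Put $U_0=U(q^*,0)\asymp1-\rho$. Taylor expansion at $v^*$ and at $0$ gives

$$\epsilon v^*-U_0\asymp(v^*)^2,\qquad U_0+(\chi_1-1)v^*\asymp(v^*)^2 .$$

The first relation yields $v^*\le C\epsilon$ and $1-\rho\le C\epsilon^2$. The second yields $v^*\le C(|\chi_1-1|+\sqrt{1-\rho})$. Together with $\chi_1-1=-\epsilon+O(v^*)$, these give both bounds on $\epsilon^2$.

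The last assertion follows from $\kappa(\mu,0)=(\rho^{-1}-1)\phi(\mu)^2$ and $\partial_qU=\frac12\sigma^2\mathbb E\kappa_{\mu\mu}$. ∎

### 7.2 Gaussian images of a set

For $N\times2$ matrices let $\langle Y,Y'\rangle=\operatorname{tr}(Y^\top Y')/N$. Define the Gram matrix $Q(Y)=Y^\top Y/N$ and the nuclear norm $\|Y\|_*=\operatorname{tr}Q(Y)^{1/2}$, so that $\|Y\|\le\|Y\|_*\le\sqrt2\|Y\|$. Let $G,G',g$ be independent standard Gaussian $N\times2$ matrices. Let $(W,b)$ be an independent hidden layer, and put $A=W/\sigma$.

**Result:** Fix $R$, and let $S$ be a set of $N\times2$ matrices with $\|Y\|^2\le R$.

(a) Suppose $Q(Y)=Q$ on $S$, and $F$ is 1-Lipschitz for $\|\cdot\|_*$. Then, uniformly in $S$ and $F$,

$$\mathbb E\sup_SF(AY)\le\mathbb EF(G'Q^{1/2})+\mathbb E\sup_S\langle G,Y\rangle+o(1).$$

(b) Let $\Lambda(Y)$ be a fixed Lipschitz function of $Q(Y)$, and suppose $\mathbb E\sup_S[\langle G,Y\rangle+\Lambda(Y)]\le\delta$. Fix $\eta>0$. With probability $1-o(1)$, uniformly in $S$, every $Y\in S$ has a decomposition

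$$WY=H+\sigma E,\qquad \|E\|_*\le\delta-\Lambda(Y)+\eta,$$

in which the empirical law of $(b_i,g_i,H_i)$ is within $\eta$ of $N(0,\sigma_b^2)\otimes N(0,I_2)\otimes N(0,\sigma^2Q(Y))$ in the Wasserstein distance of order 8.

For one column, (a) follows from Gordon's (1985) inequality, and (b) parallels the Wasserstein bound of Montanari and Zhou (2022). An asymptotic matrix Gordon inequality based on the Ghirlanda–Guerra identities appears in [MG]. We claim no novelty for that idea, and prove the uniform version we need.

**Derivation:** Constants here may depend on $R$ and $\eta$.

*Interpolation.* At a cost $o_\eta(1)$, mollify $F$ and replace $S$ by an $\eta$-net. Choose $\beta$, independent of $N$, with $\log|S|\le\beta\eta N$. For $t\in[0,1]$ set

$$X_Y=\sqrt t\,AY+\sqrt{1-t}\,G'Q^{1/2},\qquad \mathcal Z_t=\sum_{Y\in S}\exp\Big(\beta N\big[F(X_Y)+\sqrt{1-t}\,\langle G,Y\rangle\big]+\Xi(Y)\Big).$$

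Here $\Xi$ is an independent centered Gaussian field of variance $O(N^{2/3})$, specified below. By Jensen's inequality it changes $\Phi(t)=\mathbb E\log\mathcal Z_t/(\beta N)$ by $o(1)$. It suffices to prove $\Phi(1)\le\Phi(0)+o(1)$.

Let $\mathbf E$ average over the Gaussian variables and independent Gibbs samples. Let $\Gamma_Y=N\nabla F(X_Y)$. The Lipschitz assumption says that $Q(\Gamma_Y)\preceq I$. For two samples put $O=Y^\top Y'/N$ and $B=\Gamma_Y^\top\Gamma_{Y'}/N$. Gaussian integration by parts gives

$$\Phi'(t)=\frac\beta2\,\mathbf E\operatorname{tr}\big[(Q-O)^\top(B-I)\big].$$

The terms with second derivatives of $F$ vanish because $Q(Y)=Q$.

The symmetric part of $Q-O$ is $\frac12Q(Y-Y')\succeq0$. The symmetric part of $B-I$ is negative semidefinite, since $\|B\|_{\rm op}\le1$. Therefore

$$\Phi'(t)\le\frac\beta2\,\mathbf E|\omega(Y,Y')|,\qquad \omega=O_{12}-O_{21}.$$

*Choice of $\Xi$.* Write $\omega=\sum_{j,k}J_{jk}O_{jk}$ with $J$ antisymmetric. The matrix $J^{\otimes2n}$ is symmetric. Diagonalizing it expresses $\omega^{2n}$ as a finite linear combination of positive semidefinite kernels. Each is a polynomial in $O$ that does not depend on $N$, and so is constant on the diagonal of $S\times S$.

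List all these kernels as $\mathcal C_j$, scaled so that $\mathcal C_j(Y,Y)\le4^{-j}$. Take independent Gaussian fields $\Xi_j$ with these covariances. Put $\Xi=N^{1/3}\sum_jx_j\Xi_j$, where the parameters $x_j$ will be averaged independently and uniformly over $[1,2]$.

The function $\log\mathcal Z_t$ is convex in $x_j$. It has variance $O(N)$ by the Gaussian Poincaré inequality. Also $0\le\partial_{x_j}\mathbb E\log\mathcal Z_t\le CN^{2/3}$ for $x_j\in[0,3]$.

We now apply the usual convexity argument (Panchenko, 2013, Section 3.2). Integrating the second derivative in $x_j$ bounds the averaged Gibbs variance of $\Xi_j$ by $C$. Difference quotients of step $N^{-1/12}$ bound the averaged fluctuation of its Gibbs mean by $CN^{1/4}$. Thus $\mathbb E_x\mathbf E|\Xi_j-\mathbf E\Xi_j|\le CN^{1/4}$.

Integrating $\mathbf E[I\,\Xi_j(Y^1)]$ by parts, for any function $|I|\le1$ of $n$ samples, gives

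$$n\,\mathbf E[I f_{1,n+1}]=\mathbf E[I]\,\mathbf E[f_{1,2}]+\sum_{a=2}^n\mathbf E[I f_{1,a}]+\text{error},\tag{7}$$

where $f_{a,b}=\mathcal C_j(Y^a,Y^b)$. The error is bounded uniformly in $I$ by a quantity whose $x$-average is $O(N^{-1/12})$.

*The overlap is symmetric.* Suppose $\mathbb E_x\mathbf E|\omega|$ stays bounded away from zero along some sequence $(N,S,F,t)$. By Markov's inequality we can choose $x$ so that $\mathbf E|\omega|$ does too, while all errors in (7) vanish. Take a subsequential limit in law of the bounded array $\omega_{ab}=\omega(Y^a,Y^b)$.

In the limit, (7) is exact for continuous $I$ and even polynomials $f$ of $\omega$. As an identity between measures, it then holds for all bounded measurable $I$ and $f(|\omega|)$.

Fix $\theta>0$. Let $I_n$ indicate that $|\omega_{ab}|>\theta$ for all $a<b\le n$, and take $f=\mathbf 1\{|\omega|\le\theta\}$. As in Talagrand's proof of positivity of the overlap, (7) and a union bound give

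$$\mathbf EI_{n+1}\ge\mathbf EI_n\cdot\mathbf P(|\omega_{12}|>\theta).$$

However, $I_n=0$ for large $n$. Otherwise Ramsey's theorem would give arbitrarily long sequences $Y^1,\dots,Y^n$ for which the $\omega_{ab}$ with $a<b$ have one sign and exceed $\theta$ in size. This would force

$$c\,\theta\, n\log n\le\Big|\sum_{a\ne b}\frac{\omega_{ab}}{b-a}\Big|\le\pi Rn .$$

The upper bound is Hilbert's inequality, which says that the matrix $(1/(b-a))_{a\neq b}$ has norm at most $\pi$. Hence $\omega_{12}=0$ almost surely in the limit. This contradiction proves (a).

*Proof of (b).* Divide $S$ into boundedly many cells on which $Q(Y)^{1/2}$ varies by at most $\eta'\ll\eta$. Using the polar decomposition, move each $Y$ by $O(\eta')$ so that its cell has a common Gram matrix $Q$. With probability $1-o(1)$ we have $\|A\|_{\rm op}\le3$, so $AY$ also moves by $O(\eta')$. The modified cell containing $Y$ has Gaussian width at most $\delta-\Lambda(Y)+O(\eta')$.

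Condition on $(b,g)$. Let $F$ be the nuclear distance to the set of matrices $H/\sigma$ having the required empirical law, with accuracy $\eta/2$ and Gram parameter $Q$. By the law of large numbers, with probability $1-o(1)$ the variable $F(G'Q^{1/2})$ has conditional median zero.

Both $F(G'Q^{1/2})$ and $\sup F(AY)$ are $O(N^{-1/2})$-Lipschitz functions of standard Gaussians. So the first has mean $o(1)$ and the second concentrates. Apply (a) in each cell. ∎

### 7.3 Propagation of the reachable set

A *state* is a tuple $(m,v,u,\dot v)$ with $m\in[-1,1]^N$, $v\ge0$, $u\in\mathbb R^N$ and $\dot v\in\mathbb R$. Associate to it

$$p=\sigma_b^2+\sigma^2\|m\|^2,\qquad q=p+v,\qquad \dot p=2\sigma^2\langle m,u\rangle,\qquad \dot q=\dot p+\dot v.$$

Let $\lambda=1+c_0\epsilon$. A layer forms $\mu=\tilde Wm+\tilde b$ and $\dot\mu=\tilde Wu$, and outputs

$$\begin{aligned}m^+&=\psi(\mu,v), & u^+&=\lambda(\psi_\mu\dot\mu+\psi_v\dot v),\\ v^+&=\sigma^2\operatorname{av}\kappa(\mu,v), & \dot v^+&=\lambda\sigma^2\operatorname{av}(\kappa_\mu\dot\mu+\kappa_v\dot v).\end{aligned}\tag{8}$$

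This is (3) together with its derivative, inflated by $\lambda$. Call a set of states $\mathcal S$ *controlled* if

$$\mathbb E_G\sup_{\mathcal S}\Big[\frac{\langle G_1,m\rangle}{\epsilon}+\frac{\langle G_2,u\rangle}{\sqrt\epsilon}+\|u\|^2\Big]\le\delta\tag{9}$$

and each of its states satisfies

$$|q-q^*|\le K_1\delta\epsilon,\quad|\dot q|\le K_1\delta\sqrt\epsilon,\quad|v-v^*|\le K_2\delta\epsilon,\quad|\dot v|\le K_2\delta\sqrt\epsilon.\tag{10}$$

Note that (9) implies $\|u\|^2\le\delta$.

**Result:** There are constants $c_0,K_1,K_2,\delta$ with the following property. Let $r=\delta^2\epsilon^2$ and let $N$ be large enough in terms of the hyperparameters. For every controlled $\mathcal S$, with probability at least $1-e^{-cr^2N}$ over a fresh layer, the set of all images of $\mathcal S$ under perturbations of size $r$ is controlled. Consequently (2) holds for the mean network, simultaneously for all $L\le\exp(cN/\xi_c^4)$.

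**Derivation:** Choose $c_0\le1/8$ so that $\lambda V'(q^*)\le1-2c_1$ for a constant $c_1>0$. We choose $K_1$ and $K_2$ next, and $\delta$ last. For small $\delta$, throughout the region (10),

$$0\le\lambda V'(q)\le1-c_1,\qquad 0\le\lambda^2\chi(q,v)\le1-0.6\,\epsilon,\qquad v+1-\rho\le C\epsilon.$$

We first prove the assertion for perturbations of size $2r$, with probability $1-o(1)$.

*Decomposition.* Apply 7.2(b) to $Y=(m/\epsilon,\,u/\sqrt\epsilon)$ with $\Lambda(Y)=\|u\|^2$, and absorb the perturbation into the error matrix. For every state and every perturbation,

$$\mu=h_1+\sigma\epsilon\,e_1,\qquad\dot\mu=h_2+\sigma\sqrt\epsilon\,e_2,\qquad \|e\|_*\le\delta-\|u\|^2+C\delta^2\epsilon\le2\delta.\tag{11}$$

The empirical law of $(g,h)$ is arbitrarily close to a centered Gaussian law. Under that law $g$ is standard and independent of $h$, and

$$\mathbb Eh_1^2=p,\qquad \mathbb Eh_1h_2=\dot p/2,\qquad \mathbb Eh_2^2=\sigma^2\|u\|^2 .$$

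We take $\eta$ so small, in terms of $\epsilon$ and $\delta$, that replacing empirical averages by Gaussian ones is absorbed in the errors below.

*Scalar variables.* At $e=0$, Gaussian integration by parts turns (8) into the mean field map and $\lambda$ times its derivative. Restoring $e$, and using Cauchy–Schwarz with the bounds on $\kappa$ from 7.1, gives

$$\begin{aligned}|q^+-V(q)|&\le C_0\delta\epsilon, & |\dot q^+-\lambda V'(q)\dot q|&\le C_0\delta\epsilon^{1/2},\\ |v^+-U(q,v)|&\le C_0\delta\epsilon^2, & |\dot v^+-\lambda(\dot q\,\partial_qU+\chi\dot v)|&\le C_0\delta\epsilon^{3/2}.\end{aligned}$$

Also $\lambda|\partial_qU|\le C_0\epsilon$. The constant $C_0\ge1$ is independent of $K_1,K_2$ once $\delta$ is small. Hence (10) is preserved if $K_1=C_0/c_1$ and $K_2=2C_0(K_1+1)$.

*The width to first order.* Use $g$ as the Gaussian matrix in (9) for the new states. The expression to be bounded is $\operatorname{av}_i\Psi_i(e_i)$, where $e_i\in\mathbb R^2$ now denotes row $i$ of $e$ and

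$$\Psi_i(e_i)=g_{i1}m_i^+/\epsilon+g_{i2}u_i^+/\sqrt\epsilon+(u_i^+)^2 .$$

Regressing $h_2$ on $h_1$ gives

$$\operatorname{av}\Psi_i(0)\le\lambda^2\chi\|u\|^2+C(\dot p^2+\dot v^2)+\delta^2\epsilon\le(1-\epsilon/4)\|u\|^2+C\delta^2\epsilon.\tag{12}$$

Let $\Gamma$ be the matrix with rows $\nabla\Psi_i(0)$. Put $u'=\lambda(\psi_{\mu\mu}h_2+\psi_{\mu v}\dot v)$ and evaluate everything at $e=0$. The columns of $\Gamma$ are

$$\Gamma_1=\sigma g_1\psi_\mu+\sigma\sqrt\epsilon\,(g_2+2\sqrt\epsilon\,u^+)u',\qquad \Gamma_2=\sigma\lambda\psi_\mu(g_2+2\sqrt\epsilon\,u^+).$$

Both $u^+$ and $u'$ have $L^4$ norm $O(\sqrt\delta)$. Moreover $\mathbb E[\psi_\mu u']=O(|\dot p|+|\dot v|)=O(\delta\sqrt\epsilon)$. Therefore

$$Q(\Gamma)=\operatorname{diag}(\chi,\lambda^2\chi)+O(\delta\epsilon)\preceq(1-\epsilon/2)I .$$

By duality, for every $N\times2$ matrix $e'$,

$$\langle\Gamma,e'\rangle\le(1-\epsilon/4)\|e'\|_*.\tag{13}$$

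*The remainder.* Put $P_i=(1+|g_i|+|h_{i2}|)^2$. Since $\psi$ and its derivatives are bounded, for all $a\in\mathbb R^2$,

$$\Psi_i(a)-\Psi_i(0)\le C(P_i|a|+|a|^2),\qquad|\nabla^2\Psi_i(a)|\le C\epsilon(P_i+|a|^2).$$

Split $e=e'+e''$, where $e'$ keeps the rows with $|e_i|\le K_3\delta P_i$. Choose $K_3$ large, and then $\delta$ small with $K_3\delta\le1$.

On the rows of $e''$, the first bound makes the increment at most $|e_i|^2/(8\delta)$. On the rows of $e'$, the second makes the Taylor remainder at most $C\epsilon\delta^2P_i^4$. The eighth moments give $\operatorname{av}P_i^4\le C$. With (13),

$$\operatorname{av}[\Psi_i(e_i)-\Psi_i(0)]\le(1-\epsilon/4)\|e'\|_*+\frac{\|e''\|^2}{8\delta}+C\delta^2\epsilon.\tag{14}$$

The two parts have disjoint rows, so $Q(e')+Q(e'')=Q(e)\preceq4\delta^2I$. Differentiating $\operatorname{tr}(Q(e')+tQ(e''))^{1/2}$ in $t$ shows that

$$\|e\|_*\ge\|e'\|_*+\|e''\|^2/(4\delta).$$

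Combining this with (11), (12) and (14), for small $\delta$ we obtain

$$\operatorname{av}\Psi_i(e_i)\le(1-\epsilon/4)(\|u\|^2+\|e\|_*)+C\delta^2\epsilon\le(1-\epsilon/8)\delta .$$

With probability $1-o(1)$ over $(W,b)$, this holds for all states and perturbations outside a set of $g$ of measure $o(1)$. On that set the supremum is at most $C_\epsilon(1+\|g\|)$. Averaging over $g$ proves (9).

*Exponential probability.* The layers that work at radius $2r$ have probability at least $1/2$. By Gaussian concentration, except with probability $e^{-cr^2N}$, a fresh layer satisfies $\|W-W'\|_F\le r$ and $\|b-b'\|\le r$ for one such layer $(W',b')$. Its images at radius $r$ then form a subset of a controlled set.

*Induction.* At layer zero apply (8) to

$$\mu=\tilde W^0x+\tilde b^0,\quad v=v^*,\quad\dot\mu=\tilde W^0\dot x,\quad\dot v=0,$$

for all perturbations, all $x\in\mathcal X$ and all $\|\dot x\|\le\delta^2\sqrt\epsilon$. With probability $1-o(1)$, the resulting $\|u\|$, $|\dot q|$ and $|\dot v|$ are at most $C\delta^2\sqrt\epsilon$.

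The unperturbed activations are a Lipschitz image of a fixed compact set. A finite net and the law of large numbers therefore bound $|q-q^*|$, $|v-v^*|$ and $\mathbb E\sup\langle G_1,m\rangle$ by $Cr+o(1)$. So the initial set is controlled.

Each reachable set is independent of the next layer. By a union bound, all of them are controlled up to depth $e^{cr^2N/2}$, with probability $1-o(1)$. After layer $L$ we have $u=\lambda^{L+1}Dm^L(x)\dot x$ and $\|u\|^2\le\delta$. Thus $Dm^L(x)$ has norm at most $C\epsilon^{-1/2}\lambda^{-L}$. Integrating along a great circle of $\mathcal X$ gives (2) for $m^L$. ∎

### 7.4 Uniform validity of the mean network

**Result:** For fixed $L$ and $r\le1$, the supremum of $\|\bar y^L(x)-m^L(x)\|$ over $\mathcal B_r$ and $\mathcal X$ tends to zero in probability. Together with 7.3, this proves Theorem 1.

**Derivation:** We may assume $v^*>0$. Constants may depend on $L$, and we work on the event that the weight matrices have bounded operator norms.

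Represent each mask entry as a threshold function of a standard Gaussian. Replace the threshold by a Lipschitz function with values in $[0,1]$ that differs from it with probability $\eta$. This changes $y^l$ by $O(\sqrt\eta)$ in root mean square. The modified $y^l$ is a $C_\eta$-Lipschitz function of Gaussians in Euclidean norm. By the Poincaré inequality its covariance is at most $C_\eta^2I$, and its Lipschitz statistics concentrate.

Put $f=y^l-\bar y^l$ and let $f'$ be an independent copy. Letting $N\to\infty$ and then $\eta\to0$ gives, uniformly over networks and inputs,

$$\operatorname{Var}\|f\|\to0,\qquad\mathbb E\langle f,f'\rangle^2\to0,\qquad\mathbb E\|\Delta W^{l+1}f\|^2\to0.\tag{15}$$

The last limit is the only use of the Frobenius condition. It lets us replace each $\Delta W^{l+1}y^l$ by its mean. It therefore suffices to treat networks with the original weights and arbitrary bounded bias shifts. These shifts, together with $x$, have a deterministic $\eta$-net of size $e^{C_\eta N}$, and the activations depend on them in a Lipschitz way.

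Fix a point of the net, condition on the layers up to $l$, and put $v=\sigma^2\mathbb E\|f\|^2$. Following Diaconis and Freedman (1984), for a row $w$ of $W^{l+1}$ and real $t$ we compute

$$\mathbb E_w\big|\mathbb E_fe^{itw\cdot f}-e^{-t^2v/2}\big|^2=\mathbb Ee^{-t^2\sigma^2\|f-f'\|^2/2}-2e^{-t^2v/2}\,\mathbb Ee^{-t^2\sigma^2\|f\|^2/2}+e^{-t^2v}.$$

This tends to zero uniformly by (15). So, except with probability $\theta_N\to0$ over $w$, the law of $w\cdot f$ is within $\eta$ of $N(0,v)$ in the bounded Lipschitz metric.

The rows are independent. The probability that more than $\eta N$ of them fail is at most $2^N\theta_N^{\eta N}$, which is small enough for a union bound over the net.

On every other row, $y_i^{l+1}$ has mean $\psi(\bar z_i^{l+1},v)+O(\eta)$ and variance $\kappa(\bar z_i^{l+1},v)+O(\eta)$. Hence the pair $(\bar y^l,\sigma^2\mathbb E\|y^l-\bar y^l\|^2)$ obeys (3) up to $O(\eta)+o(1)$. It agrees with (3) at layer zero, and (3) is Lipschitz. Let $\eta\to0$. ∎

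### 7.5 Amplification by the biases

We use the master theorem of Yang (2020, Theorem 2.10). Consider finitely many vectors generated from initial vectors with i.i.d. jointly Gaussian coordinates. The allowed operations are polynomially bounded coordinatewise maps and multiplication by independent matrices with $N(0,\sigma^2/N)$ entries or their transposes. Then coordinate averages of polynomially bounded functions converge almost surely to expectations of scalar variables. A product $Wx$ is represented by

$$\widehat{Wx}+\sigma^2\sum_y y\;\mathbb E\frac{\partial x}{\partial\widehat{W^\top y}},$$

where the sum is over earlier products $W^\top y$. The same rule holds with $W$ and $W^\top$ exchanged. The hatted variables of one matrix are centered and jointly Gaussian, with covariances $\sigma^2\mathbb E[xx']$. They are independent of the initial variables and of the hatted variables of other matrices, where a transpose counts as another matrix.

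Suppose that at layer $l_1$ the limits $h\sim N(0,\bar q)$ and $k\sim N(0,1)$ are independent. By (4), the same holds at later layers. In (5), $a_1$ and $a_2$ are orthonormal, and their only nonzero mean derivative in $h$ or $k$ is $\mathbb E\,\partial_ka_2=\sqrt s$. Its contribution is subtracted explicitly. So at every layer $g_1,g_2$ are independent standard Gaussians, independent of all forward hatted variables.

For a fixed input, the perturbed pre-activation is therefore represented by

$$z=\hat z+\alpha a_1+\beta a_2,$$

where $(\hat z,h,k)$ is jointly Gaussian and independent of $g$. Put $q=\mathbb E\hat z^2$, $d=\mathbb E(\hat z-h)^2$ and $f=\mathbb E\hat zk$. The master theorem and Stein's identity give the closed recursion

$$\begin{aligned}q^+&=\sigma_b^2+\sigma^2\rho^{-1}\mathbb E\phi(z)^2,\\ d^+&=\sigma^2\mathbb E(\phi(z)-\phi(h))^2+\sigma^2(\rho^{-1}-1)\mathbb E\phi(z)^2,\\ \alpha^+&=r_1+\sigma\mathbb E[g_1\phi(z)],\qquad f^+=\sigma\mathbb E[\varphi(h)k\phi(z)],\qquad\beta^+=\sigma\mathbb E[g_2\phi(z)].\end{aligned}\tag{16}$$

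This map is continuous. Flipping the signs of $k$ and $g_2$ shows that it commutes with $(f,\beta)\mapsto(-f,-\beta)$. Define the amplitude $\ell=f+\beta/\sqrt{Ks}$.

**Result:** For every sufficiently large constant $D$ there are constants $K$ and $s_0$ such that the following holds for positive $s\in[\epsilon,s_0]$. If $\ell\le s^2$ and

$$|q-\bar q|\le s,\qquad d\le Ds,\qquad r_1\le\alpha\le2s,\qquad f,\beta\ge0,\tag{17}$$

then the next state satisfies (17), and $\ell^+\ge\ell/2$. There is an $l_2=l_2(s)$ such that, after $l_2$ such steps, every further such step has $\ell^+\ge(1+s)\ell$.

**Derivation:** We choose $D$, then $K$, then $s_0$. Implied constants do not depend on $K$. By 7.1,

$$1-\rho=O(s^2),\qquad\bar q=q^*+O(s^2),\qquad\bar\chi=1+O(s).$$

We also use Price's formula. The Gaussian expectation of a smooth function with bounded derivatives is smooth in the covariance matrix, up to the boundary, with bounded derivatives.

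*The variables $q$ and $d$.* We have $f,\beta\le s^2$, and $a_1$ has mean zero given $(\hat z,h,k)$. So replacing $z$ by $\hat z$ changes $q^+$ and $d^+$ by $O(s^2)$. It follows that $|q^+-\bar q|\le(1-c)s+Cs^2\le s$.

Use $\mathbb E\hat zh=(q+\bar q-d)/2$ and expand at $(q,d)=(\bar q,0)$. The first derivative in $q$ vanishes, and

$$\sigma^2\mathbb E(\phi(\hat z)-\phi(h))^2=\bar\chi d-\tfrac14\sigma^2\nu d^2+O(ds+s^2+d^3).$$

Thus $d^+\le(1+Cs)d-cd^2+Cs^2$, with constants independent of $D$ once $Ds$ is small. The right side increases on $[0,Ds]$. At $d=Ds$ it is at most $Ds$ when $D$ is large. From now on constants may depend on $D$.

*The variable $\alpha$.* Integration by parts and Price's formula give

$$\alpha^+=r_1+\gamma_1\alpha\,\sigma\mathbb E[\varphi(h)\phi'(z)]=r_1+\gamma_1(1+O(s))\alpha .$$

Since $1-\gamma_1\ge K^2\nu s/2$, for large $K$ this reads

$$\alpha^+=\alpha+(1-\gamma_1)(s-\theta\alpha),\qquad\theta\in[\tfrac12,\tfrac32].$$

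So $\alpha$ stays in $[r_1,2s]$, and it is at least $s/2$ from some step $l_2(s)$ onward.

*The variables $f$ and $\beta$.* Put $\tau=K\sqrt s\,\alpha$, so that $s^3\le\tau\le s$. Write

$$z=z_0+(f+\sqrt s\beta)k+\gamma_2\beta\varphi(h)g_2,\qquad z_0=(\hat z-fk)+\alpha\gamma_1\varphi(h)g_1+\tau\phi''(h)kg_2 .$$

The pair $(\hat z-fk,h)$ is independent of $(k,g_1,g_2)$, and $z_0$ is unchanged when $k$ and $g_2$ both change sign. Expand $\phi(z)$ about $z_0$ in the formulas for $f^+$ and $\beta^+$. The terms of orders zero and two vanish, and the remainder is $O(s^4)(f+\beta)$. The linear coefficients are

$$\begin{aligned}\sigma\mathbb E[\varphi k^2\phi'(z_0)]&=1+O(s), & \sigma\mathbb E[\varphi^2kg_2\phi'(z_0)]&=O(\tau),\\ \sigma\mathbb E[kg_2\phi'(z_0)]&=\sigma\tau(\nu+O(s)), & \sigma\mathbb E[\varphi g_2^2\phi'(z_0)]&=1+O(s).\end{aligned}$$

The off-diagonal entries follow by expanding in $\tau$, since both vanish at $\tau=0$. Hence

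$$f^+\ge(1-Cs)f+\tfrac12\sqrt s\,\beta,\qquad\beta^+\ge(1-Cs)\beta+\tfrac12\sigma\nu\tau f .$$

This preserves nonnegativity and gives $\ell^+\ge\ell/2$. If $\alpha\ge s/2$, then $\tau\ge Ks^{3/2}/2$, and

$$\ell^+\ge\big(1+(c\sqrt K-C)s\big)\ell\ge(1+s)\ell$$

for large $K$. ∎

### 7.6 Fitting the data

**Result:** The vectors $h^{l_1}$ and $k^{l_1}$ can be chosen so that (4)–(6) prove Theorem 2.

**Derivation:** Define $s$ by $r=2K^2\nu s^2$. The hypothesis on $r$ ensures $\epsilon\le s\le s_0$. Also $\|\Delta b^l\|\to r_1\le r/2$.

*Unperturbed layers.* Set $\mu_i^0=W^0x_i+b^0$ and $\mu_i^{l+1}=W^{l+1}\psi(\mu_i^l,v^*)+b^{l+1}$, where $i$ indexes the data. By the master theorem and induction, the $\mu_i^l$ have jointly Gaussian limits of variance $p^*$. The unperturbed $z^l(x_i)$ is represented by $\mu_i^l$ plus an $N(0,v^*)$ variable independent of all the $\mu_j^l$.

The initial correlations between distinct data points lie in $(-1,1)$, because $\sigma_b>0$. By the Hermite expansion, they evolve under $\varrho\mapsto\sum_jA_j\varrho^j$, where

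$$A_j\ge0,\qquad\sum_jA_j=1,\qquad\sum_jjA_j=1-\epsilon\le1.$$

Infinitely many $A_j$ are positive, since $\psi(\cdot,v^*)$ is bounded and nonconstant. The correlations therefore stay in $(-1,1)$ and increase to $1$.

Entrywise powers of each correlation matrix are positive semidefinite and tend to the identity. So the covariance matrix is positive definite at every layer $l\ge1$. Choose $l_1\ge1$ with $\mathbb E(\mu_i^{l_1}-\mu_j^{l_1})^2\le s$ for all $i,j$.

*Initial pilot.* With a fresh standard Gaussian vector $\zeta'$, put

$$h^{l_1}=\sqrt{(\bar q-s)/p^*}\;\mu_1^{l_1}+\sqrt s\,\zeta'.$$

Then $d_i=\mathbb E(z^{l_1}(x_i)-h^{l_1})^2\le Cs$ before the bias is changed, and we take $D\ge C$.

The covariance matrix of $(\mu_1,\dots,\mu_n,h)$ is nonsingular. So there is a $t_0>0$ with the following property. For any $|t_i|\le t_0$, some linear combination $k^{l_1}$ of these vectors and one more fresh Gaussian vector satisfies

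$$\mathbb Ek^2=1,\qquad\mathbb Ekh=0,\qquad\mathbb Ek\mu_i=t_i .$$

Input $i$ then starts (16) from $(q,d,\alpha,f,\beta)=(q^*,d_i,r_1,t_i,0)$. This satisfies (17) when $t_i\ge0$. Its evolution does not depend on the other $t_j$.

*Choice of amplitudes.* At $t_i=0$ the amplitude is identically zero. Decrease $t_0$ so that $\ell<s^2$ through step $l_2$ for all $t_i\in[0,t_0]$. By 7.5, starting from $t_i=t_0$, the amplitude reaches $s^2$ by some layer $L_0$, which we take common to all inputs.

Fix $L\ge L_0$ and take the least $t_i\ge0$ for which $\max_{l\le L+1}\ell^l=s^2$. The amplitude strictly increases after step $l_2$, so the maximum occurs at $L+1$. By continuity and sign symmetry, $\ell^{L+1}$ takes every value in $[-s^2,s^2]$ as $t_i$ varies. Choose $t_i$ so that $\ell^{L+1}=s^2T_i$.

Finally set

$$w=\sigma s^{-2}\big(\varphi(h^L)k^L+g_2^L/\sqrt{Ks}\big).$$

By (16), $\langle w,y^L(x_i)\rangle\to s^{-2}\ell^{L+1}=T_i$. With probability tending to one, $\|w\|\le Cs^{-5/2}\le Cr^{-5/4}$. ∎
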